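\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{The}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\bF}{\overline F}
\newcommand{\bG}{\overline G}
\newcommand{\tF}{\widetilde F}
\newcommand{\tP}{\widetilde\Psi}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eop}{\hspace*{\fill}\rule{1.8mm}{2.5mm}\medskip}

\begin{document}

\title{\textbf{An Integral Test for Finite Expected Sojourn Times in Randomized Load Balancing Models with General Service Times}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask which service time distributions give a finite expected sojourn time in the supermarket model with $n$ first-come-first-served servers, Poisson arrivals, load $\lambda<1$ and $d$ distinct servers probed per customer. Let $\bF$ be the tail of the residual service time and let $m=\min\{d,\lfloor n(1-\lambda)\rfloor+1\}$. We first prove that, if $n(1-\lambda)\notin\{1,\ldots,d-1\}$, the expected sojourn time is finite if and only if $\int_0^\infty\bF(y/\bF(y)^{m-1})\,dy<\infty$. No regularity of the distribution is assumed. We also find the exact test for $n(1-\lambda)=1$, which completes the case $d=2$. At every load, the lowest moment that guarantees finiteness has order $1+2/(1+\sqrt{4m-3})$, the golden ratio when $m=2$. Then we show that a mean-field fixed point has finite mean exactly when the weaker condition $\int_0^\infty\bF(y)^d\,dy<\infty$ holds. For fixed $d\ge2$ and $\lambda$, either the expected sojourn time is infinite for every $n$, or the queue lengths are uniformly integrable over all large $n$. Finally, for $d\ge4$ we give examples in which the fixed point decays doubly exponentially, yet every finite system has infinite expected sojourn time.
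\end{abstract}

\section{Introduction}

A dispatcher in a data center can usually see how many jobs wait at a server, but not how long they will run. Measured job lifetimes are heavy tailed \cite{HD}, so a short queue may hide a very long job. It is therefore important to know how much variability a routing rule based on queue lengths can tolerate.

In the supermarket model, each customer probes $d$ of $n$ servers and joins the shortest probed queue. The case $d=n$ is the classical join-the-shortest-queue system. For exponential service times, Vvedenskaya, Dobrushin and Karpelevich \cite{VDK} and Mitzenmacher \cite{Mit} found a doubly exponential fixed point as $n\to\infty$. For general service times, stability is due to Foss and Chernova \cite{FC}, and tightness uniformly in $n$ to Bramson \cite{Bra}. Bramson, Lu and Prabhakar proved convergence to the fixed point for decreasing hazard rates \cite{BLP12} and found its tail for power laws \cite{BLP13}; see also Agarwal and Ramanan \cite{AR}. As Aghajani, Li and Ramanan \cite{ALR} caution, the tail of this limit says little about the tail in a finite system. For one central queue with several servers, the moment conditions for finite delay are known from Scheller-Wolf and Sigman \cite{SS}, Scheller-Wolf and Vesilo \cite{SV}, and Foss and Korshunov \cite{FK}. Their proofs use the monotone workload recursion, which shortest-queue routing lacks.

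Li, Lui and Wang \cite{LLW} compute the expected sojourn time from a fixed point with phase-type (PH) service times, and ask how many moments of a general service time are needed for such computations to be accurate. We address two questions that underlie theirs. When is the expected sojourn time of the actual system finite? When is the value at the fixed point its limit?

Let $S$ be a service time with mean one, let $\lambda<1$ be the load, and put
\begin{equation}\label{def}
\begin{gathered}
\bF(y)=E(S-y)_+,\qquad m=\min\{d,\lfloor n(1-\lambda)\rfloor+1\},\\
I_m=\int_0^\infty\bF\Big(\frac{y}{\bF(y)^{m-1}}\Big)dy,\qquad
\beta_m=1+\frac{2}{1+\sqrt{4m-3}},
\end{gathered}
\end{equation}
where $\bF(\infty)=0$ and $0^0=1$. Call the load \emph{exceptional} if $n(1-\lambda)\in\{1,\ldots,d-1\}$. For Poisson arrivals, first-come-first-served (FCFS) servers and distinct probes, we prove the following.
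\begin{itemize}
\item At a non-exceptional load, the expected sojourn time is finite if and only if $I_m<\infty$ (Theorem \ref{T1}). A modified test is exact when $d\ge2$ and $n(1-\lambda)=1$ (Theorem \ref{T2}).
\item At every load, $ES^{\beta_m}<\infty$ is sufficient, and no lower moment is (Theorem \ref{T3}).
\item For $d\ge2$, a fixed point has finite mean if and only if $\int_0^\infty\bF^d<\infty$ (Theorem \ref{T4}). If the queue lengths converge in distribution to a fixed point with finite mean, then the expected sojourn times converge to its value if and only if $I_d<\infty$ (Theorem \ref{T5}).
\end{itemize}

The function $\bF$ is composed with itself for the following reason. It takes $m$ overlapping long services to make queues grow. Suppose that one of them lasts much longer than the others. During the overlap, the routing rule lifts this server's queue along with the rest. The other queues then drain, but the customers at this server are trapped until its service ends. The integral $I_m$ measures their delay.

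Section 2 sets up the model and our tools. Section 3 proves the integral test, and Section 4 treats the exceptional loads. Section 5 compares the finite systems with the fixed point. Section 6 gives examples, and Section 7 concludes.

\section{Supermarket Model}

In this section, we define the model and reduce the problem to counting the customers who join a server during one service.

There are $n\ge2$ FCFS servers, and customers arrive in a Poisson stream of rate $n\lambda$, where $0<\lambda<1$. Each probes a uniformly chosen set of $d$ distinct servers, $1\le d\le n$, and joins one with the fewest customers, breaking ties uniformly. Thus a given server is probed at rate $\kappa=\lambda d$. We write $\Pi_u$ for a Poisson process of this rate. Service times are independent copies of $S>0$, with $ES=1$ and $\bG(x)=P(S>x)$. The residual service time $S_e$ has density $\bG$ and tail $\bF$. We set $\bF=1$ on $(-\infty,0)$.

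The system is positive Harris recurrent \cite[Corollary 1.1]{Bra}, and we use its stationary version on the whole time axis. Let $Q_l$ be the number of customers at server $l$. Let $A_l$ and $R_l$ be the elapsed and remaining times of its current service, both zero if it is idle. We drop the index for server 1. A service time is drawn when the service starts, and the history $\cF_t$ includes all service times drawn by time $t$. After any stopping time, each server uses its own independent sequence of \emph{fresh} service times. Let $\cG$ be generated by the fresh service times of server 1 after time 0, and put $\cH=\cF_0\vee\cG$. Note that $\cG$ is independent of $\cF_0$, the arrivals and the other fresh sequences.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend on $n,d,\lambda$ and the law of $S$.

Let $U(t)=\sum_{j\ge0}P(S_1+\cdots+S_j\le t)$. Given the past, $U(t)$ bounds the expected number of starts, and of departures, at one server in an interval of length $t$. Wald's identity for $S\wedge v$ gives
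\begin{equation}\label{wald}
U(t)\le (t+v)/(1-\bF(v)),\qquad v>0.
\end{equation}

A typical customer has sojourn time $T$ and finds $J$ customers at the server that it joins. Little's law gives $EQ=\lambda ET$. Since Poisson arrivals see time averages, $J$ is stochastically smaller than $Q$.

Services start at server 1 at rate $\lambda$. For a typical service, in the Palm sense, let $S$ be its length and $K\ge1$ the queue length at its start. Let $M(u)$ be the number of further customers who join in its first $u$ time units, and put $M=M(S)$. Up-crossings and down-crossings of a level have equal rates, so the number left behind by a departure has the law of $J$. Hence $K$ has the law of $\max\{J,1\}$, and it is independent of $S$. For $g\ge0$ with $g(0,\cdot)=0$, Palm inversion gives
\begin{equation}\label{inv}
Eg(Q,A)=\lambda E\int_0^Sg(K+M(u),u)\,du.
\end{equation}
For an integer $L\ge1$ put $q_L=E[Q\wedge L]$. Since $E[K\wedge L]\le1+q_L$, Equation (\ref{inv}) yields
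\begin{equation}\label{pk}
(1-\lambda)q_L\le1+E\int_0^S(M(u)\wedge L)\,du\le1+E[S(M\wedge L)].
\end{equation}

Let $M^*(t)$ be the largest number of customers who join server 1 during a single service contained in $(0,t]$, or zero if there is no such service.

\begin{Lem}\label{Lpalm}
Let $L\le\infty$ and let $\psi$ be nondecreasing. If $E[M^*(t)\wedge L\mid\cG]\le\psi(t)$ for all integers $t\ge1$, then for every $\phi\ge0$,
\[
E[\phi(S)(M\wedge L)]\le\lambda^{-1}U(1)\,E[\phi(S)\psi(S+2)].
\]
\end{Lem}

\pf Multiplied by $\lambda$, the left side is the expected sum of $\phi(S)(M\wedge L)$ over the services that start at server 1 in $(0,1]$. The $j$th fresh service is among them only if $S_1+\cdots+S_{j-1}\le1$, and its term is then at most $\phi(S_j)(M^*(\lceil S_j\rceil+1)\wedge L)$. Condition on $\cG$ and sum over $j$. \eop

The servers are dependent, but rare services satisfy a product bound.

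\begin{Lem}\label{Lprod}
Let $I$ be a set of servers, and for each $l\in I$ cut time into blocks of length $b$. Suppose that each service is declared special or not at its start, and that a service starting at $l$ in block $j$ is special with conditional probability at most $p_{l,j}$ given the past. Then, given the history at a stopping time, the probability that every $l\in I$ later starts a special service is at most $|I|!\prod_{l\in I}\big(U(b)\sum_jp_{l,j}\big)$. In particular,
\begin{equation}\label{prod}
P(A_l(s)>y_l\text{ for all }l\in I)\le|I|!\prod_{l\in I}U(1)\bF(y_l-1).
\end{equation}
If $1\notin I$, then (\ref{prod}) also holds conditionally on $\cG$.
\end{Lem}

\pf After any stopping time, the conditional expected number of special starts at $l$ is at most $U(b)\sum_jp_{l,j}$. Fix the order in which the servers make their first special starts, treating simultaneous starts one at a time. Condition successively at these starts, and sum over the orders.

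For (\ref{prod}), discard the servers with $y_l<1$. Call a service special if it starts before $s-y_l$ and is in progress at $s$. With unit blocks counted backwards from $s-y_l$, we have $\sum_jp_{l,j}\le\sum_{j\ge0}\bG(y_l+j)\le\bF(y_l-1)$. Now let the initial time tend to $-\infty$. Adding $\cG$ to the past does not change the law of a service time drawn at a server $l\ne1$, which gives the last claim. \eop

Let $h\ge0$ be nondecreasing on $\{0,1,\ldots\}$, with at most polynomial growth, and put $H(q)=\sum_{j<q}h(j)$. Write $\widehat h$ for the conditional mean of $h(J)$ for a customer who arrives in the current state. Let $B$ be a proper subset of the servers. If the probed set is not contained in $B$, then a uniformly chosen member of it outside $B$ is uniform on the complement of $B$. Therefore
\begin{equation}\label{route}
\widehat h\le\frac1{n-|B|}\sum_{l\notin B}h(Q_l)+\frac{\binom{|B|}d}{\binom nd}\sup h,
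\end{equation}
where the last term is absent if $|B|<d$.

Fix $t$, and let $Z_l$ be the sum of $h(J)$ over the customers who join server $l$ in $(0,t]$. The arrivals are Poisson given $\cH$, and the customers who join during one service find strictly increasing queue lengths. Hence
\begin{equation}\label{Z}
\sum_lE[Z_l\mid\cH]=n\lambda E\Big[\int_0^t\widehat h\,ds\Bigm|\cH\Big],\qquad H(M^*(t))\le Z_1.
\end{equation}
Let $Q_l^0(t)$ count the customers present at $l$ at time 0 who are still there at time $t$. Put $\Delta_l=H(Q_l(0))-H(Q_l^0(t))$.

\begin{Lem}\label{Lbal}
Let $g(q,u)\ge0$ be nondecreasing in $q$ and nonincreasing in $u$, with $g(0,\cdot)=0$ and
\begin{equation}\label{gh}
\int_0^\infty\bG(u)\,Eg(q+\Pi_u,u)\,du\le h(q),\qquad q\ge1.
\end{equation}
Put $g_0(q)=\int_0^\infty Eg(q+\Pi_u,u)\,du$. Then for $l\ne1$,
\[
E\Big[\int_0^tg(Q_l,A_l)\,ds\Bigm|\cH\Big]\le E[Z_l+\Delta_l\mid\cH]+\kappa th(1)+g_0(Q_l(0)).
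\]
\end{Lem}

\pf The service in progress at time 0 contributes at most $g_0(Q_l(0))$ in conditional mean. Consider a later service that starts with queue length $q$. Its length and the subsequent probes are independent of each other, of the past and of $\cG$. By (\ref{gh}), it contributes at most $h(q)$.

On average at most $\kappa t$ services start at an idle server, and these have $q=1$. Every other service starts at a departure that leaves $q$ customers. By telescoping, the sum of $h(\text{number left})$ over the departures in $(0,t]$ equals $Z_l+H(Q_l(0))-H(Q_l(t))$. This is at most $Z_l+\Delta_l$. \eop

\begin{Rem}
It matters that the probes are distinct. In \cite{LLW} they are drawn independently, so all $d$ of them hit server 1 at rate $\lambda n^{1-d}$. Then $\lambda n^{1-d}u\le E[M(u)\mid S]\le\kappa u$ for $u\le S$. Equations (\ref{inv}) and (\ref{pk}) remain valid, and they show that in this variant $ET<\infty$ if and only if $ES^2<\infty$.
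\end{Rem}

\section{An Integral Test}

In this section, we bound the number of trapped customers from above and from below, and deduce the test.

For $x>0$ let $\Psi(x)$ be the unique $y\in(0,x]$ with
\[
y=x\bF(y)^{m-1}.
\]
The function $\Psi$ is nondecreasing and $\Psi(x)/x$ is nonincreasing. Hence $\Psi$ is subadditive and $x\Psi(x)/2\le\int_0^x\Psi\le x\Psi(x)$. Also, $\Psi(x)>y$ exactly when $x\bF(y)^{m-1}>y$. Thus
\begin{equation}\label{psi}
I_m=E\Psi(S_e),\qquad I_m\le E[S\Psi(S)]\le2I_m.
\end{equation}
Since $\Psi(x)\ge x\bF(x)^{m-1}$, we have
\begin{equation}\label{min}
I_m\ge E[S_e\bF(S_e)^{m-1}]=\frac1m\int_0^\infty\bF^m.
\end{equation}
So $I_m<\infty$ implies $\bF(y)\le Cy^{-1/m}$, and hence $ES_e^{1/(2m)}<\infty$.

\begin{Pro}\label{Pup}
Suppose that the load is not exceptional and $I_m<\infty$. Put $\psi(x)=1+\Psi(x)+x^{1/(2m)}$. Then $E[S\psi(S)]<\infty$, and for every $\phi\ge0$,
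\[
E[\phi(S)M]\le CE[\phi(S)\psi(S)],
\]
where $C$ depends only on $d$, $\lambda$ and the law of $S$.
\end{Pro}

\pf The first claim follows from (\ref{psi}) and $ES_e^{1/(2m)}<\infty$. All constants below are independent of $n$.

\emph{Step 1: spare capacity.} There are $\rho<1$ and $C$ such that, for every set $B$ and every nondecreasing $h$ with $0\le h\le1$,
\begin{equation}\label{slack}
\lambda\widehat h\le\frac\rho n\sum_{l\notin B}h(Q_l)+C\binom{|B|}m\Big/\binom nm.
\end{equation}
To see this, let $b_0=\max\{m-1,\lfloor n(1-\lambda)/2\rfloor\}$. The load is not exceptional, so $b_0<n(1-\lambda)$. If $|B|\le b_0$, use (\ref{route}) and $m\le d$, with $\rho=n\lambda/(n-b_0)$. If $|B|>b_0$, the ratio in (\ref{slack}) is at least $\binom{b_0+1}m/\binom nm>0$, while $\lambda\widehat h\le1$. As $n\to\infty$, this value of $\rho$ tends to $2\lambda/(1+\lambda)<1$, and this lower bound tends to $((1-\lambda)/2)^d$. So the constants can be chosen uniformly in $n$.

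\emph{Step 2: a stationary estimate.} Fix $\delta>0$ with $\rho(1+\delta)<1$. For large $y$ put
\[
\theta=\frac{\log y}{4m\kappa y},\qquad k=\lceil8m^2\kappa y\rceil+1,\qquad h(q)=\min\{1,e^{\theta(q-k)}\}\,1_{\{q\ge1\}}.
\]
Then $h(1)\le y^{-2m}$. For $q\ge1$ and $\theta\le1$,
\[
Eh(q+\Pi_u)\le h(q)e^{2\kappa\theta u}=h(q)\,y^{u/(2my)}.
\]
For $u\le y$ the last factor is at most $(1+u)^{1/(2m)}$, and for fixed $u$ it tends to 1 as $y\to\infty$. By dominated convergence, there is $y_0\ge2$ such that
\[
g(q,u)=h(q)1_{\{u\le y\}}/(1+\delta)
\]
satisfies (\ref{gh}) for all $y\ge y_0$. By (\ref{inv}),
\[
E[h(Q);A\le y]\le\lambda(1+\delta)Eh(K)\le\lambda(1+\delta)(Eh(J)+h(1)).
\]
Take expectations in (\ref{slack}) with $B=\{l:A_l>y\}$, and apply (\ref{prod}) to the last term. Since $E\widehat h=Eh(J)$ and $\rho(1+\delta)<1$, we obtain
\begin{equation}\label{stat}
Eh(J)\le C\big(\bF(y-1)^m+h(1)\big).
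\end{equation}

For $l\ne1$, FCFS service makes $\Delta_l$ a function of $\cF_0$ and the fresh service times of $l$. Hence it is independent of $\cG$. It is also at most the sum of $h(\text{number left})$ over all departures from $l$ in $(0,t]$. Therefore
\begin{equation}\label{delta}
E[\Delta_l\mid\cG]\le\lambda t\,Eh(J).
\end{equation}

\emph{Step 3: conditioning on server 1.} Given $t\ge1$, choose $y=y_0+\Psi(t)+t^{1/(2m)}$. Then $th(1)\le1$ and $t\bF(y-1)^{m-1}\le\Psi(t)\le y$. Put
\[
B(s)=\{1\}\cup\{l:A_l(s)>y\},\qquad\chi(s)=\binom{|B(s)|-1}{m-1}\Big/\binom{n-1}{m-1},
\]
\[
V=\frac1nE\Big[\int_0^t\sum_{l\notin B(s)}h(Q_l(s))\,ds\Bigm|\cG\Big]\le t.
\]
Lemma \ref{Lprod} gives $E[\int_0^t\chi\mid\cG]\le Cy$. The ratio in (\ref{slack}) equals $\chi|B|/n\le\chi$. Sum Lemma \ref{Lbal} over $l\ne1$, and use $g_0\le y$, (\ref{stat}) and (\ref{delta}). Then apply (\ref{Z}) and (\ref{slack}). This gives
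\[
\frac V{1+\delta}\le\frac1n\sum_lE[Z_l\mid\cG]+Cy\le\rho V+Cy,
\]
so $V\le Cy$.

Consider a customer who probes server 1 at time $s$. Its other $d-1$ probes all lie in $B(s)$ with probability at most $\chi(s)$. If they do not, $h(J)$ is at most the sum of $h(Q_l)$ over the probed servers outside $B(s)$. Each such server is probed with probability $(d-1)/(n-1)\le d/n$. Hence
\[
E[Z_1\mid\cG]\le\kappa(dV+Cy)\le Cy.
\]
Since $H(q)\ge q-k$, Equation (\ref{Z}) gives $E[M^*(t)\mid\cG]\le k+Cy\le C\psi(t)$. Now apply Lemma \ref{Lpalm} and $\psi(x+2)\le C\psi(x)$. \eop

For the lower bound, we first show that $m$ overlapping services lift the queue at server 1, whatever the initial state.

\begin{Lem}\label{Lflood}
Let $\tau$ be a stopping time, and let $\ell<R_1(\tau)$ be positive and $\cF_\tau$-measurable. Put $X=Q_1(\tau+\ell)$, and let $N^+$ and $N^-$ count all arrivals and departures in $(\tau,\tau+\ell]$. Then
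\begin{equation}\label{flood}
2nE[X\mid\cF_\tau]+n\ge E[(N^+-N^-)_+\mid\cF_\tau].
\end{equation}
If $R_l(\tau)>\ell$ for all $l\le m$, then $E[X\mid\cF_\tau]\ge c\ell$.
\end{Lem}

\pf Let $N^0$ count the arrivals in the interval for which $J$ exceeds the current value of $Q_1$. When $j$ queues are longer than queue 1, such arrivals have rate $n\lambda\binom jd/\binom nd$. At the same time, customers join server 1 at rate at least $n\lambda\binom j{d-1}/\binom nd$. Since $\binom jd\le n\binom j{d-1}$, we get $E[N^0\mid\cF_\tau]\le nE[X\mid\cF_\tau]$.

Along a sample path, every other arrival has $J\le X$, so it increases $\sum_l\min\{Q_l,X+1\}$ by one. A departure decreases this sum by at most one. Thus $n(X+1)+N^0\ge(N^+-N^-)_+$, which proves (\ref{flood}).

Now let $R_l(\tau)>\ell$ for all $l\le m$. If $m<d$, then $n\lambda>n-m$. By (\ref{wald}), the right side of (\ref{flood}) is at least $n\lambda\ell-(n-m)U(\ell)\ge c\ell-C$. If $m=d$, each customer who probes exactly $\{1,\ldots,d\}$ increases $\sum_{l\le d}\min\{Q_l,X+1\}$ by one. This sum never decreases in the interval, and these customers arrive at a fixed positive rate. In both cases $E[X\mid\cF_\tau]\ge c\ell-C$. Since $X\ge1$, the claim follows with a smaller $c$. \eop

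\begin{Pro}\label{Plow}
At every load $\lambda<1$, we have $I_m\le C(1+EQ)$.
\end{Pro}

\pf For $m=1$, apply Lemma \ref{Lflood} at the start of a service and use (\ref{inv}). Now let $m\ge2$. Give each service an independent uniform mark in $[0,1]$, revealed at its start. Choose $b$ with
\[
U(1)\bF(b/2-2)+e^{-\lambda b/2}\le1/(2m),
\]
and let block $j$ be $((j-1)b,jb]$ for $j\in\mathbb Z$.

\emph{Step 1: starting services on time.} Assign a block to each of the servers $1,\ldots,m$. For each of them, consider the first service that it starts after its block begins. We may draw the lengths and marks of these $m$ services in advance, independently, without changing the law of the system. We claim that, given these values, all $m$ services start inside their blocks with probability at least $1/2$.

Suppose that server $l$ makes no start in its block. At the midpoint, it is either in a service begun before the block, or it is idle and stays idle to the end of the block. Under our conditioning, Lemma \ref{Lprod} still applies to its earlier services. An idle server still receives customers at rate at least $\kappa/d=\lambda$. So this event has probability at most $1/(2m)$, and the claim follows.

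\emph{Step 2: choosing a scale.} Overlaps come in clusters when the overlapping services have very different lengths, so we restrict their range. Fix $x$ with $y=\Psi(x)\ge2b$, and put $p=\bF(y)$. Then $y=xp^{m-1}$ and $0<p<1$. Let $z_j=yp^{-j}/2$ for $0\le j\le m-2$, and let $z_{m-1}=\infty$. Give the window $(z,z']=(z_j,z_{j+1}]$ the weight
\[
\sum_{i\ge1}P(z+ib<S\le z'+ib).
\]
The $m-1$ weights add up to $\sum_{i\ge1}\bG(y/2+ib)\ge p/b$. Fix a window whose weight is at least $w=p/(mb)$. Since $z_{m-2}=xp/2$,
\begin{equation}\label{window}
b\le y/2\le z\le x,\qquad\min\{x,z'\}\le2z/p.
\end{equation}
Call a service \emph{selected} if its mark is at most $w$ divided by the weight of this window. For an integer $s$, a selected service that starts in block $j\le s$ is \emph{$s$-long} if $z+ib<S\le z'+ib$, where $i=s-j+1$. Such a service is in progress at time $sb$, with remaining time in $(z,z'+b]$. The probabilities of being $s$-long, summed over the starting blocks, equal $w$.

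\emph{Step 3: counting overlaps.} Let $D$ be the event that the first service at server 1 after time 0 starts by time $b$ and has length greater than $2x$. For $1\le s\le x/b$, let $D_s\in\cF_{sb}$ be the event that $D$ occurs and each of the servers $2,\ldots,m$ has an $s$-long service. Let $N=\sum_s1_{D_s}$. Different choices of starting blocks give disjoint parts of $D_s$. So Step 1 yields $P(D_s)\ge\bG(2x)w^{m-1}/2$, and
\begin{equation}\label{EN}
EN\ge c\bG(2x)\,xp^{m-1}=c\bG(2x)\,y.
\end{equation}

Let $\sigma$ be the first $s$ for which $D_s$ occurs. On $\{\sigma<\infty\}$ put
\[
\ell=\min\{x,R_2(\sigma b),\ldots,R_m(\sigma b)\}\ge z.
\]
Classify the indices $s\ge\sigma$ counted by $N$ according to how many of their $m-1$ long services were already in progress at time $\sigma b$.
\begin{itemize}
\item All of them. There are at most $1+\ell/b$ such indices.
\item None of them. By Lemma \ref{Lprod}, the conditional expected number of such indices is at most $Cxw^{m-1}\le Cy$.
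\item Some but not all. Then $(s-\sigma)b\le\min\{x,z'+b\}$, which leaves at most $Cz/p$ indices by (\ref{window}). Each needs a new $s$-long service, which has conditional probability at most $mU(b)w$. The conditional expected number is thus at most $Cz$.
\end{itemize}
It follows that $E[N\mid\cF_{\sigma b}]\le C\ell$, and so $E[\ell;\sigma<\infty]\ge cEN$.

\emph{Step 4: conclusion.} Apply Lemma \ref{Lflood} at time $\sigma b$ with duration $\ell/2$. On $D$, server 1 has no departure in $(b,2x]$, and $2x-b\le A_1(2x)<2x$. By (\ref{EN}) and stationarity,
\[
E[Q;\,2x-b\le A<2x]\ge c\bG(2x)\Psi(x)\qquad\text{whenever }\Psi(x)\ge2b.
\]
Integrate over $x$, and use $\Psi(x)\ge\Psi(2x)/2$ and (\ref{psi}). This gives $EQ\ge cI_m-C$. \eop

By (\ref{wald}), the constant in Proposition \ref{Plow} is the same for all mean-one laws whose residual tails lie below a given residual tail. We use this in Section 6.

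The two propositions give our main theorem.

\begin{The}\label{T1}
If $n(1-\lambda)\notin\{1,\ldots,d-1\}$, then for every service time distribution with mean one,
\[
ET<\infty\iff\int_0^\infty\bF\Big(\frac y{\bF(y)^{m-1}}\Big)dy<\infty.
\]
The implication from left to right holds at every load $\lambda<1$.
\end{The}

\pf Necessity is Proposition \ref{Plow}. For sufficiency, Proposition \ref{Pup} with $\phi(x)=x$ gives $E[SM]<\infty$. Let $L\to\infty$ in (\ref{pk}). \eop

\section{The exceptional loads}

In this section, we find the exact test for $n(1-\lambda)=1$ and the sharp moment condition for all loads.

At an exceptional load, $2\le m\le d$ and $n\lambda=n-m+1$. When $m-1$ servers are held by long services, the others are critically loaded, and (\ref{slack}) is not available. We shall instead prove bounds of the form
\begin{equation}\label{goal}
E[M^*(t)\wedge L\mid\cG]\le C(q_L+\psi(t)),\qquad t,L\ge1,
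\end{equation}
where $\psi$ is nondecreasing and $E[S\psi(S+2)]<\infty$. Such a bound implies $ET<\infty$. Indeed, Lemma \ref{Lpalm} with $\phi(x)=x1_{\{x>u\}}$ gives
\[
E[S(M\wedge L)]\le\kappa u^2+Cq_LE[S;S>u]+C.
\]
For large $u$ the coefficient of $q_L$ is below $(1-\lambda)/2$. Then (\ref{pk}) bounds $q_L$ uniformly in $L$.

The variable $Y=\sup_u(\Pi_u-3\kappa u/2)$ has an exponential tail. Let $f$ be nondecreasing, of polynomial growth and zero on $(-\infty,0]$. Suppose that $Ef(q+Y)\le f(q+c_0)$ for all $q\ge0$, where $c_0\ge1$. Take
\[
h(q)=f(q+c_0),\qquad g(q,u)=f(q-2\kappa u).
\]
Then $g(q+\Pi_u,u)\le f(q+Y-\kappa u/2)$, so (\ref{gh}) holds. Put
\[
x_l=Q_l+c_0,\qquad\alpha_l=c_0+2\kappa A_l,\qquad\xi=n\lambda\widehat h-\sum_{l\ge2}f(x_l-\alpha_l).
\]
Equation (\ref{Z}), Lemma \ref{Lbal} and $\Delta_l\le H(Q_l(0))$ give
\begin{equation}\label{crit}
E[H(M^*(t))\mid\cH]\le\sum_{l\ge2}(H+g_0)(Q_l(0))+n\kappa th(1)+\Xi,
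\end{equation}
where $\Xi=E[\int_0^t\xi_+\,ds\mid\cH]$.

Define $\tF(y)=y^{-1}\int_0^y\bF$, and let $\tP(x)$ be the solution $y$ of $y=x\tF(y)$. As before, $\tP$ is nondecreasing and $\tP(x)/x$ is nonincreasing. The proof of (\ref{psi}) gives
\[
\widetilde I:=\int_0^\infty\bF\big(y/\tF(y)\big)\,dy=E\tP(S_e),\qquad E[S\tP(S)]\le2\widetilde I.
\]

\begin{The}\label{T2}
If $d\ge2$ and $n(1-\lambda)=1$, then $ET<\infty$ if and only if $\widetilde I<\infty$.
\end{The}

\pf Here $m=2$ and $n\lambda=n-1$.

\emph{Sufficiency.} Take $y=1+\tP(t)$ and $f(x)=\min\{x_+/y,1\}$. By concavity we may take $c_0=1+EY$. Then
\[
H(q)\ge q-y-1,\qquad(H+g_0)(q)\le C(1+q),\qquad h(1)\le C/y\le C\tF(y).
\]
Equation (\ref{route}) with $B=\{1\}$ gives
\[
\xi\le\sum_{l\ge2}\big(f(x_l)-f(x_l-\alpha_l)\big)\le\sum_{l\ge2}\min\{\alpha_l/y,1\}.
\]
By (\ref{prod}), $E[\Xi\mid\cG]\le Ct\tF(y)\le Cy$. By (\ref{crit}),
\[
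E[M^*(t)\wedge L\mid\cH]\le C\sum_l(Q_l(0)\wedge L)+Cy+\Xi.
\]
Since $\cF_0$ is independent of $\cG$, we obtain (\ref{goal}) with $\psi=1+\tP$.

\emph{Necessity.} Assume $EQ<\infty$, so that $I_2<\infty$. Fix an integer $x\ge1$, and consider a service at server 1 that is longer than $x$. For $l\ge2$, let $\nu_l$ be the first index at which the sum of the fresh service times of $l$, counted from the start of this service, exceeds $x$. In (\ref{flood}) with $\ell=x$ we have
\[
N^+-N^-\ge\Gamma:=N^+-\sum_{l\ge2}\nu_l,
\]
and the terms of $\Gamma$ are independent. Write $\nu=\nu_2$. By Wald's identity, $e(x)=E\nu-x$ is the mean overshoot of the level $x$. Hence
\[
e(x)=\int_{[0,x]}\bF(x-u)\,U(du)\le U(1)\Big(1+\int_0^x\bF\Big)\le C(1+\Psi(x)),
\]
because $\int_0^x\bF\le\Psi(x)+x\bF(\Psi(x))=2\Psi(x)$. Now $E\Gamma=-(n-1)e(x)$ and $E\Gamma_+\ge\frac12E|\Gamma-E\Gamma|-|E\Gamma|$. Jensen's inequality therefore gives
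\[
E\Gamma_+\ge c\big(\sqrt x+E|\nu-E\nu|\big)-Ce(x).
\]

Let $\zeta_j=\sum_{i\le j}(S_i-1)$, formed from the fresh service times of server 2. Then $E|\zeta_\nu|\le E|\nu-x|+e(x)$, and Wald's identity gives $E|\zeta_\nu-\zeta_x|\le2E|\nu-x|$. Thus $E|\zeta_x|\le3E|\nu-E\nu|+4e(x)$. The Marcinkiewicz--Zygmund inequality states that $E|\zeta_x|\ge cE(\sum_{i\le x}(S_i-1)^2)^{1/2}$. Consequently
\begin{equation}\label{MZ}
E\Big(\sum_{i\le x}S_i^2\Big)^{1/2}\le C\big(E\Gamma_++1+\Psi(x)\big).
\end{equation}

For $y=\tP(x)$ we have
\[
y^2=x\int_0^y\bF\le xE[S^2;S\le y]+xyE[S;S>y].
\]
Suppose that the first term is at least $y^2/2$. Then the variance of $\sum_{i\le x}S_i^21_{\{S_i\le y\}}$ is at most twice its squared mean. By the Paley--Zygmund inequality, the left side of (\ref{MZ}) is at least $cy$. Otherwise the second term is at least $y^2/2$. Then $2x\bF(y/2)\ge y/2$, so $y\le2\Psi(2x)\le4\Psi(x)$. In both cases $\tP(x)\le C(E\Gamma_++1+\Psi(x))$.

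Taking $x=\lfloor u\rfloor$ and using (\ref{flood}), we get for $1\le u<S$,
\[
\tP(u)\le C\big(E[K+M(u)\mid S]+1+\Psi(u)\big).
\]
Integrate over $u<S$ and use (\ref{inv}). This gives $\widetilde I\le C(EQ+1+I_2)<\infty$. \eop

Theorems \ref{T1} and \ref{T2} cover every $n$, $\lambda$ and service time distribution when $d=2$. The next theorem gives the number of moments needed for all $d$.

\begin{The}\label{T3}
For every $n\ge2$, $1\le d\le n$ and $\lambda<1$, the condition $ES^{\beta_m}<\infty$ implies $ET<\infty$. There is a distribution with $ES^\beta<\infty$ for all $0<\beta<\beta_m$ and $ET=\infty$.
\end{The}

\pf Put $a=\beta_m-1$, so that $a(1+(m-1)a)=1$. If $\bG(x)\sim cx^{-\beta_m}$, the integrand of $I_m$ has order $1/y$. Proposition \ref{Plow} then gives the second claim.

Now let $ES^{\beta_m}<\infty$. Then $ES_e^a<\infty$ and $\bF(y)\le Cy^{-a}$. Hence $\Psi(x)\le Cx^a$ and $I_m<\infty$, which settles the non-exceptional loads. If $m=2$, then $a<1$, so $\tF(y)\le Cy^{-a}$ and $\tP(x)\le Cx^a$. Thus Theorem \ref{T2} settles the exceptional load with $m=2$.

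It remains to treat exceptional loads with $m\ge3$. Put $r=(m-1)a=1/a-1\ge1$ and $f(x)=x_+^r$. By Minkowski's inequality we may take $c_0=1+(EY^r)^{1/r}$. In a given state, relabel the servers other than 1 so that $\alpha_2\ge\cdots\ge\alpha_n$. We claim that
\begin{equation}\label{xi}
\xi\le C(\alpha_2\cdots\alpha_m)^a.
\end{equation}
Let $\rho=n\lambda/(n\lambda+1)$. Choose $C_1>1$ with $(1-1/C_1)^{r-1}\ge\rho$, and put $v=C_1\alpha_{m-1}$. Split $f(x)$ into $f(x\wedge v)$ and $(f(x)-f(v))_+$. Apply (\ref{route}) to the first part with $B=\{1,\ldots,m-1\}$, and to the second with $B=\{1,\ldots,m-2\}$. This gives
\begin{align*}
\xi\le{}&\sum_{l\ge m}\big[f(x_l\wedge v)+\rho(f(x_l)-f(v))_+-f(x_l-\alpha_l)\big]\\
&+\big[\rho(f(x_{m-1})-f(v))_+-f(x_{m-1}-\alpha_{m-1})\big].
\end{align*}
For $x\ge v$ and $l\ge m-1$ we have $f'(x-\alpha_l)\ge\rho f'(x)$. So every bracket is nonincreasing in its variable $x_l$ on $[v,\infty)$. The last bracket is therefore at most zero. Each of the others is at most
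\[
rv^{r-1}\alpha_m\le C\alpha_{m-1}^{r-a}\alpha_m^a.
\]
Since $r-a=(m-2)a$, this proves (\ref{xi}).

In the original labels, bound (\ref{xi}) by $C\sum_I\prod_{l\in I}(1+A_l)^a$, where $I$ runs over the $(m-1)$-subsets of $\{2,\ldots,n\}$. Integrating (\ref{prod}) and using $ES_e^a<\infty$, we get $E[\Xi\mid\cG]\le Ct$. Also $H(q)\ge cq^{1/a}$ and $(H+g_0)(q)\le C(1+q)^{1/a}$. So (\ref{crit}) and Jensen's inequality yield
\[
E[M^*(t)\wedge L\mid\cH]\le C\Big(\sum_l(Q_l(0)\wedge L)+t^a+\Xi^a\Big).
\]
A second use of Jensen's inequality gives (\ref{goal}) with $\psi(t)=t^a$. \eop

\begin{Rem}
The count $m$ adapts the count of spare servers used in \cite{SV,FK}. For a central FCFS queue with $n\lambda$ not an integer, the mean delay is finite exactly when $\int_0^\infty\bF^{\,n-\lfloor n\lambda\rfloor}<\infty$ \cite{FK}. For $d=n$, keeping separate queues thus raises the critical order from $1+1/m$ to $\beta_m\approx1+m^{-1/2}$. The golden ratio is also implicit in the tail found by Blanchet and Murthy \cite{BM} for a two-server central queue at load exactly $1/2$. There it comes from critical fluctuations. Here it holds on the whole range $0<\lambda\le1-1/n$ when $d=2$.
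\end{Rem}

\section{Convergence to the fixed point}

In this section, we fix $d\ge2$, $\lambda$ and the law of $S$. We compare the sojourn time $T_n$ in the $n$-server system with its mean-field counterpart.

Following \cite{BLP13}, consider one FCFS server that is probed at rate $\kappa$. Each probing customer compares it with $d-1$ independent states drawn from a law $\pi$, and joins it if the shortest-queue rule selects it. We call $\pi$ a \emph{fixed point} if it is stationary for this queue, and write $T_\infty$ for the corresponding sojourn time. If $S$ has a nonincreasing hazard rate, there is a unique fixed point, and the stationary law of one queue converges to it as $n\to\infty$ \cite{BLP12}.

\begin{The}\label{T4}
There is a constant $C$, depending only on $d$ and $\lambda$, such that every fixed point satisfies
\[
\lambda^d\int_0^\infty\bF^d\le ET_\infty\le C\Big(1+\int_0^\infty\bF^d\Big).
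\]
\end{The}

\pf By symmetry, customers join at rate $\lambda$, and the state that they find is distributed as the selected one among $d$ independent states with law $\pi$. So (\ref{inv}) and (\ref{pk}) hold for this queue. The waiting time is at least the minimum of $d$ independent remaining service times, each with tail $\lambda\bF$. This gives the lower bound.

Let $s_k=P(Q\ge k)$. While $Q\ge k$, customers join at rate at most $\kappa s_k^{d-1}$. Hence, for $u\le S$,
\[
E[M(u)\wedge L\mid S]\le k\wedge L+\kappa us_k^{d-1}.
\]
Put $\delta=(1-\lambda)/2$ and choose $k=k(u)=\min\{j:\delta s_j\le\bF(u)\}$. Since $\bF(S_e)$ is uniform on $(0,1)$,
\[
E[k(S_e)\wedge L]=\sum_{j=0}^{L-1}\delta s_j\le\delta(1+q_L).
\]
The first inequality in (\ref{pk}) and the identity in (\ref{min}) now give
\[
2\delta q_L\le1+\delta(1+q_L)+\lambda\delta^{1-d}\int_0^\infty\bF^d.
\]
Let $L\to\infty$ and use Little's law. \eop

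The finite systems obey the following alternative.

\begin{The}\label{T5}
(a) If $I_d=\infty$, then $ET_n=\infty$ for every $n\ge d$.

(b) If $I_d<\infty$, the stationary queue lengths for $n>(d-1)/(1-\lambda)$ are uniformly integrable. If they also converge in distribution to the queue length of a fixed point, as they do for nonincreasing hazard rates, then $ET_n\to ET_\infty<\infty$.
\end{The}

\pf Since $m\le d$, we have $I_m\ge I_d$. So (a) follows from Proposition \ref{Plow}.

In (b), $m=d$ and the load is not exceptional. Let $\eta(L)$ be the supremum of $E(Q-L)_+$ over these $n$. It is finite by (\ref{pk}) and Proposition \ref{Pup}. Insert the bound
\[
(K+M-2L)_+\le(K-L)_++(M-L)_+
\]
in (\ref{inv}), and apply Proposition \ref{Pup} to the services longer than $u$. For $L\ge1$ this gives
\[
\eta(2L)\le\lambda\eta(L)+uE(\Pi_u-L)_++CE[S\psi(S);S>u].
\]
Let $L\to\infty$ and then $u\to\infty$. We get $\eta(\infty)\le\lambda\eta(\infty)$, so $\eta(\infty)=0$. This is uniform integrability, and the last claim follows from Little's law. \eop

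\begin{Rem}
We do not use the closed form in \cite{LLW}. Its equations contain the entrywise $d$th power of a vector of phase fractions, which counts only probed sets whose servers are all in the same phase. With more than one phase, those equations differ from the fixed-point equations of the queue defined above.
\end{Rem}

\section{Numerical examples}

In this section, we evaluate the tests for four families of distributions.

\medskip\noindent\textbf{Example one} (Pareto Distribution) Let $\bG(x)=(1+x/(\beta-1))^{-\beta}$ with $\beta>1$. This law has a decreasing hazard rate, so the queue lengths converge to the fixed point. By Theorems \ref{T1}, \ref{T3} and \ref{T4}, at every load,
\[
ET_n<\infty\iff\beta>\beta_m,\qquad ET_\infty<\infty\iff\beta>1+1/d.
\]
By \cite[Theorem 1.1]{BLP13}, the fixed point decays doubly exponentially when $\beta>d/(d-1)$. Table \ref{tab} lists the three thresholds.

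\begin{table}[htb]
\caption{Values that the Pareto index must exceed, for $n(1-\lambda)\ge d-1$}\label{tab}
\centering\small
\begin{tabular}{|c||c|c|c|}\hline
$d$&$ET_\infty<\infty$&doubly exponential fixed point&$ET_n<\infty$\\\hline\hline
2&1.500&2.000&1.618\\\hline
3&1.333&1.500&1.500\\\hline
4&1.250&1.333&1.434\\\hline
5&1.200&1.250&1.390\\\hline
10&1.100&1.111&1.282\\\hline
\end{tabular}
\end{table}

We have $\beta_d>d/(d-1)$ exactly when $d\ge4$. For instance, take $d=4$ and $\beta=1.4$. The limiting queue length has a doubly exponential tail, yet $ET_n=\infty$ for every $n\ge4$ and every $\lambda\in(0,1)$.

\medskip\noindent\textbf{Example two} (Logarithmic Correction) Let $m=2$, $\varphi=(1+\sqrt5)/2$ and $\bG(x)\sim cx^{-\varphi}(\log x)^{-\gamma}$. The integrands of $I_2$ and $\widetilde I$ both have order $y^{-1}(\log y)^{-\gamma\varphi}$. Thus $ET<\infty$ exactly when $\gamma>1/\varphi$, whereas $ES^\varphi<\infty$ requires $\gamma>1$.

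\medskip\noindent\textbf{Example three} (Lacunary Distribution) Let $n=d=2$. For $j\ge1$ put $x_j=2^{4^j}$, $\eta_j=x_j^{-1/2}/j$ and $P(S=x_j)=\eta_j/x_j$. Place the remaining mass at the point that makes $ES=1$. For $j\ge2$,
\[
\Psi(x_j)\le x_{j-1}+x_j\bF(x_{j-1})\le x_{j-1}+2x_j\eta_j
\]
when $m=2$. Hence $\sum_j\eta_j\Psi(x_j)<\infty$, and $ET<\infty$ for $\lambda<1/2$, although $ES^{3/2}=\infty$. A Pareto law with $\beta=1.6$ has more finite moments and has $ET=\infty$. So the set of finite moments does not decide the question. Moreover, $\tP(x)\ge c\sqrt x$ for $x\ge1$, so $\widetilde I=\infty$ and $ET=\infty$ at $\lambda=1/2$. Thus the restriction on the load in Theorem \ref{T1} cannot be dropped.

\medskip\noindent\textbf{Example four} (PH Distribution) Let $d\ge2$, and take the Pareto law with $1+1/d<\beta\le\beta_d$. It is a mixture of exponential laws with a random mean $\Theta$, where $E\Theta=1$. Replace $\Theta$ by its conditional expectations on finer and finer finite partitions, chosen so that they converge to $\Theta$ in $L^1$. This gives hyper-exponential laws with mean one. Their residual tails lie below $\bF$, by Jensen's inequality, and converge to it uniformly.

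By Theorem \ref{T4}, their values of $ET_\infty$ stay bounded. By Fatou's lemma their values of $I_d$ tend to infinity, and the constant in Proposition \ref{Plow} is the same for all of them. So $ET_n\to\infty$ along this sequence for each $n\ge d$. Hence no fixed number of servers makes the fixed point accurate within a constant factor for all PH service times.

\section{Concluding remarks}

We have characterized the service time distributions with finite expected sojourn time whenever $n(1-\lambda)\notin\{2,\ldots,d-1\}$, which includes all loads for $d=2$. At the remaining $d-2$ loads we have the necessary condition $I_m<\infty$ and the sharp moment condition, but no exact test. The proofs for finite $n$ use neither monotonicity nor asymptotic independence of the queues. They rest on conditioning on the service times of one server and balancing level crossings at the others. This method may also be useful for servers with different speeds and for Markovian arrival processes.

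\end{document}
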